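# A two-sided Chevet inequality for empirical processes of independence indexed by Hilbert balls

Claude

*Autonomous unpublished manuscript*

We determine the order of the $q$-th moment, $q\ge2$, of the Kolmogorov-type statistic for the independence of two random elements, when both index classes are unit balls of Hilbert spaces of functions. The estimate is two-sided, and its constants depend only on $q$. It holds under the hypothesis of independence for every sample size $n\ge 2$, assuming only that the features have finite $q$-th moments. It also holds for the permutation distribution of arbitrary data. In particular, the largest canonical correlation of two randomly matched samples is, in mean square, at most a constant times the square root of the largest leverage.

*Keywords:* empirical processes of independence, Chevet's inequality, permutation tests, canonical correlations, non-backtracking walks.

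## Introduction

Abdushukurov and Kakadjanova [1] study the hypothesis that a random element $X$ is independent of an event with indicator $\delta$. Under this hypothesis their process $\Delta_nf$ is $\sqrt n$ times the sample covariance of $f(X)$ and $\delta$, divided by the sample standard deviation of $\delta$. Under bracketing conditions they prove convergence to a Brownian bridge, and they propose the test statistic $\sup_f|\Delta_nf|$.

If $\delta$ is replaced by a second random element $Y$, one obtains the process $\Lambda_n(f,g)$ of sample covariances of $f(X)$ and $g(Y)$, indexed by two classes [2, Section 3.8]. Limit theorems describe its supremum when the classes are fixed. In canonical correlation analysis, in large contingency tables and in kernel tests [3], the classes are Hilbert balls whose complexity may be comparable with $n$. One then needs the size of the supremum at the given sample size.

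For the Gaussian limit the answer is Chevet's inequality [4]. If the features defining the two balls have covariance operators $\Sigma,\Sigma'$, the supremum is of order $(\|\Sigma\|\operatorname{tr}\Sigma')^{1/2}+(\operatorname{tr}\Sigma\,\|\Sigma'\|)^{1/2}$. We show that this formula holds at every sample size once its two terms are replaced by their empirical versions. Let $\xi_i,\eta_i$ be the centred, square integrable features of $X_i,Y_i$. If $X$ and $Y$ are independent and $n\ge2$, then, with universal constants,

$$
\mathbb E\Big(n\sup_{f,g}|\Lambda_n(f,g)|\Big)^2\asymp
\mathbb E\Big\|\sum_{i=1}^n|\eta_i|^2\xi_i\xi_i^*\Big\|+\mathbb E\Big\|\sum_{i=1}^n|\xi_i|^2\eta_i\eta_i^*\Big\| . \tag{1}
$$

This is Theorem 2.3. Theorem 2.2 is the corresponding statement for the permutation distribution.

The difficulty lies in the upper bound. The noncommutative Khintchine inequality gives it with an extra factor $\log d$, where $d$ is the dimension (see [5]). Dimensional factors also occur in the inequalities for permuted and exchangeable sums [6, 7], and they are necessary for general summands. Bounds without the logarithm are known for:

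- matrices with i.i.d. entries (Seginer [8]) and random regular graphs [9];
- subgaussian classes [10];
- isotropic vectors with more than four moments, up to a term for the largest observation [11];
- sums whose terms are smaller than the standard deviation of the sum by a factor $(\log d)^2$, by the universality theorem of Brailovskaya and van Handel [12]. For isotropic vectors of length $\sqrt d$ this requires $n\gtrsim d(\log d)^4$.

For Gaussian data the exact asymptotics of the largest canonical correlation are also known [13]. Formula (1) is an analogue of Seginer's theorem in which independence of the entries is replaced by independence of the two factors. We know of no earlier proof of it.

We use the non-backtracking moment method of Benaych-Georges, Bordenave and Knowles [14], with an operator form of the Ihara–Bass identity as in [15]. Bounding graph sums by products of operator norms is an idea from [16]. The device that removes coinciding indices comes from [17]. The new step is Lemma 2.2. It gains a power of the effective dimension that grows with the complexity of the walk, for vectors in arbitrary position. We do not treat classes other than Hilbert balls, and our constants are large.

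## 1. Empirical processes of independence

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$. Let $\mathcal H$ be the hypothesis that $X$ and $Y$ are independent. Let $\varphi,\psi$ be measurable maps from the two sample spaces into real separable Hilbert spaces $\mathbb H_1,\mathbb H_2$, and put

$$
\mathcal F=\{\langle a,\varphi(\cdot)\rangle:|a|\le1\},\qquad \mathcal G=\{\langle b,\psi(\cdot)\rangle:|b|\le1\}.
$$

For $f\in\mathcal F$ and $g\in\mathcal G$ define

$$
\Lambda_n(f,g)=\frac1n\sum_if(X_i)g(Y_i)-\frac1n\sum_if(X_i)\cdot\frac1n\sum_ig(Y_i).
$$

We write $xy^*$ for the operator $h\mapsto\langle y,h\rangle x$, and $\|\cdot\|$ for the operator norm. For a random vector or operator, $\|\cdot\|_q$ is the $L_q$-norm of its norm. When $\varphi(X)$ and $\psi(Y)$ are integrable, put $\xi_i=\varphi(X_i)-\mathbb E\varphi(X)$ and $\eta_i=\psi(Y_i)-\mathbb E\psi(Y)$. We identify $\Lambda_n$ with the operator $n^{-1}\sum_i(\xi_i-\bar\xi)(\eta_i-\bar\eta)^*$, where bars denote sample means. Then $\sup_{f,g}|\Lambda_n(f,g)|=\|\Lambda_n\|$.

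Conditioning on the data leads to the following model. Let $x_1,\dots,x_n\in\mathbb H_1$ and $y_1,\dots,y_n\in\mathbb H_2$ be fixed vectors. Let $\pi$ be a uniform random permutation, and let $\varepsilon_i$ be independent symmetric signs, independent of $\pi$. Define

$$
S=\sum_ix_iy_{\pi(i)}^*,\qquad Z=\sum_i\varepsilon_ix_iy_{\pi(i)}^*,
$$

$$
V=\max\Big\{\Big\|\sum_i|y_{\pi(i)}|^2x_ix_i^*\Big\|,\ \Big\|\sum_i|x_i|^2y_{\pi(i)}y_{\pi(i)}^*\Big\|\Big\}.
$$

With $\Sigma_x=n^{-1}\sum x_ix_i^*$ and $\Sigma_y=n^{-1}\sum y_jy_j^*$, put

$$
\sigma^2=n\max\{\|\Sigma_x\|\operatorname{tr}\Sigma_y,\ \operatorname{tr}\Sigma_x\|\Sigma_y\|\},\qquad v^2=n\|\Sigma_x\|\|\Sigma_y\|.
$$

We exclude the trivial case $v=0$. The definitions and Jensen's inequality give

$$
v^2\le\sigma^2\le\mathbb EV,\qquad n\operatorname{tr}\Sigma_x\operatorname{tr}\Sigma_y\le\sigma^4/v^2. \tag{2}
$$

In this model we may assume that $\mathbb H_1$ and $\mathbb H_2$ are finite-dimensional. Constants denoted by $c,C$ are universal unless a dependence is indicated, and they may change between occurrences.

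## 2. Non-asymptotic results

We first show that a large eigenvalue of a sum forces large non-backtracking products.

**Lemma 2.1.** *Let $A_1,\dots,A_n$ be real symmetric matrices and $s>0$. Suppose that $\|\sum A_i^2\|\le s^2/4$ and $\lambda_{\max}(\sum A_i)\ge2s$. For $\ell\ge1$ put*

$$
B_j=\sum A_{i_1}\cdots A_{i_\ell},\qquad B=\sum_jB_j,
$$

*where the first sum is over sequences with $i_\ell=j$ and $i_a\ne i_{a+1}$ for all $a<\ell$. Then*

$$
s^\ell\le\|B\|_{HS}+\Big(\sum_j\|B_j\|_{HS}^2\Big)^{1/2}. \tag{3}
$$

*Proof.* We have $\|A_i\|\le s/2$. Hence $F(t)=\sum_iA_i(t+A_i)^{-1}$ is symmetric and continuous for $t\ge s$, and it tends to zero as $t\to\infty$. For $|a|\le s/2$ we have $a/(s+a)\ge a/s-2a^2/s^2$. Therefore $\lambda_{\max}F(s)\ge3/2$. By continuity there are $t\ge s$ and a unit vector $\theta$ with $F(t)\theta=\theta$.

Put $\theta_i=A_i(t+A_i)^{-1}\theta$. Then $\sum\theta_i=\theta$ and

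$$
t\theta_i=A_i(\theta-\theta_i)=A_i\sum_{j\ne i}\theta_j .
$$

Iterating this identity and summing over the first index gives

$$
t^\ell\theta=B\theta-\sum_jB_j\theta_j .
$$

Moreover, $\sum|\theta_j|^2\le4t^{-2}\|\sum A_j^2\|\le1$. The Cauchy–Schwarz inequality now gives (3). $\square$

The second moment of the right side of (3) will be a sum over partitions, which we describe next. Fix $\ell\ge2$. Colour the edges of the cycle $1,2,\dots,2\ell$ alternately with the colours 1 and 2. Call a partition of $\{1,\dots,2\ell\}$ *admissible* if

- all its blocks have even size, and
- no edge other than $\{\ell,\ell+1\}$ and $\{2\ell,1\}$ has both ends in one block.

Identify the points of each block and delete the loops, of which there are at most two. This gives a coloured multigraph $\Gamma$ with $b\le\ell$ vertices.

A *port* is a pair consisting of a vertex and a colour. Its edges are the edges of that colour at that vertex. Each point of the cycle meets one edge of each colour. Hence every port has an even number of edges, and at most two ports have none.

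The *degree* of a port is the number of distinct vertices to which its edges lead. Let $D$ be the largest degree, and let $N$ be the number of ports of degree at least two. We call $k=\max(N,D)\ge1$ the *complexity* of the partition. It is the same for both alternating colourings.

**Lemma 2.2.** *Let $\nu$ be a measure on a finite set $\Omega$. For $c=1,2$ let $u_c$ map $\Omega$ to the unit sphere of $\mathbb H_c$. Suppose that, for some $r\ge1$,*

$$
\nu(\Omega)\le r,\qquad\Big\|\int u_cu_c^*\,d\nu\Big\|\le1\quad(c=1,2),\qquad
\Big\|\int u_1u_1^*\otimes u_2u_2^*\,d\nu\Big\|\le\frac1r. \tag{4}
$$

*Let $\Gamma$ come from an admissible partition of complexity $k$. For each vertex $\alpha$ let $\omega_\alpha:\Omega\to\mathbb C$ satisfy $|\omega_\alpha|\le1$. Put*

$$
G(z)=\prod\langle u_c(z_\alpha),u_c(z_{\alpha'})\rangle,\qquad z\in\Omega^b,
$$

*where the product is over the edges $\alpha\alpha'$ of $\Gamma$ and $c$ is the colour of the edge. Then*

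$$
I:=\Big|\int G(z)\prod_\alpha\omega_\alpha(z_\alpha)\,d\nu^{\otimes b}(z)\Big|\le r^{2-k/6}.
$$

*Proof.* Complexify the spaces. For integers $a_1,a_2\ge0$ let $U=u_1^{\otimes a_1}\otimes u_2^{\otimes a_2}$, the empty product being the scalar 1. Since $u_cu_c^*$ is at most the identity, (4) gives

$$
\Big\|\int UU^*d\nu\Big\|\le r^{1-w},
$$

where $w$ is the number of nonzero exponents among $a_1,a_2$. Let $U'$ be a second such tensor, with $w'$ nonzero exponents. For $|\omega|\le1$ the Cauchy–Schwarz inequality yields

$$
\Big\|\int\omega\,U'U^*\,d\nu\Big\|\le r^{1-(w+w')/2}. \tag{5}
$$

Order the vertices linearly, and direct each edge towards its later end. Attach a copy of $\mathbb H_c$ to each edge of colour $c$. Integration over $z_\alpha$ is an operator of the form (5), from the copies on the edges entering $\alpha$ to the copies on the edges leaving $\alpha$. Tensor it with the identity on the other edges that are open at this stage. The composition of these operators, in the chosen order, is the integral defining $I$.

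By (5), we may distribute the bound for each vertex between its two ports. A port contributes

- $r^{1/2}$ if it has no edges;
- $1$ if it has edges and they all have the same direction;
- $r^{-1/2}$ if it has both incoming and outgoing edges.

Thus $I\le r^{1-M/2}$, where $M$ is the number of ports of the last kind.

In a uniformly random order, a given vertex lies between two other given vertices with probability $1/3$. So some order has $M\ge N/3$, and

$$
I\le r^{1-N/6}. \tag{6}
$$

Next choose a port $(\alpha_0,c_0)$ of degree $D$. Fix the value $z_{\alpha_0}$, and order the other vertices arbitrarily. Each edge at $\alpha_0$ now ends in a fixed unit vector. At its other end we may declare it either incoming or outgoing. In the first case the unit vector is supplied at the start of the composition. In the second case we take the inner product with it at the end.

Let $\alpha$ be one of the $D$ neighbours of $\alpha_0$ in colour $c_0$. The port $(\alpha,c_0)$ has at least two edges, and at least one of them leads to $\alpha_0$. We can therefore give it both an incoming and an outgoing edge. The choices for different $\alpha$ concern different edges. Hence the integral over the other vertices is at most $r^{1-D/2}$ in absolute value. Integrating over $z_{\alpha_0}$ gives $I\le r^{2-D/2}$. Together with (6), this proves the lemma. $\square$

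**Lemma 2.3.** *There are at most $e^{4k\ell}$ admissible partitions of complexity $k$.*

*Proof.* Number the blocks in order of first appearance. The partition is determined by the walk through the blocks of $1,2,\dots,2\ell$. The colour of a step is determined by its parity. Every step is of one of four types:

1. it stays in the current block;
2. it goes to a new block;
3. it goes to another block that an earlier step of the same colour has joined to the current one;
4. it goes to any other block already visited.

A step of type 3 has at most $k$ possible targets. A step of type 4 has at most $\ell$.

Steps of types 2 and 4 use distinct coloured pairs of adjacent vertices of $\Gamma$. The number of such pairs is half the sum of the degrees of the $2b$ ports, so it is at most $b+N(D-1)/2$. Exactly $b-1$ steps have type 2. Hence at most $1+k(k-1)/2\le k^2$ steps have type 4. Their number is therefore at most $\min(k^2,2\ell)\le k\sqrt{2\ell}$.

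It follows that the number of partitions is at most $(k+3)^{2\ell}\ell^{k\sqrt{2\ell}}$. This is at most $e^{4k\ell}$, because $k+3\le4^k$ and $\log\ell\le(2/e)\sqrt\ell$. $\square$

We can now estimate the signed sum. No centring is needed here.

**Theorem 2.1.** *For every $\kappa\ge1$ there is $C_\kappa$ such that, for all vectors $x_i,y_j$ and all $t\ge\sigma$,*

$$
\mathbb P(\|Z\|>C_\kappa t,\ V\le t^2)\le(v/t)^\kappa. \tag{7}
$$

*Consequently, for every $q\ge2$,*

$$
\|V^{1/2}\|_q\le\|Z\|_q\le C_q\|V^{1/2}\|_q. \tag{8}
$$

*Proof.* It suffices to prove (7) for $t\ge e^{30}\sigma$, since we may replace $t$ by $e^{30}t$ and enlarge $C_\kappa$. After rescaling the $x_i$ we may take $t=1$. Put

$$
r=v^{-2}\ge e^{60},\qquad \ell=\lfloor(\log r)/30\rfloor\ge2.
$$

Then $e^{30\ell}\le r\le e^{45\ell}$.

On $\Omega=\{1,\dots,n\}^2$ define

$$
\nu(i,j)=\frac{|x_i|^2|y_j|^2}{n},\qquad u_1(i,j)=\frac{x_i}{|x_i|},\qquad u_2(i,j)=\frac{y_j}{|y_j|},
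$$

using arbitrary unit vectors in place of $0/0$. The total mass of $\nu$ is $n\operatorname{tr}\Sigma_x\operatorname{tr}\Sigma_y$. The three operators in (4) are

$$
n(\operatorname{tr}\Sigma_y)\Sigma_x,\qquad n(\operatorname{tr}\Sigma_x)\Sigma_y,\qquad n\Sigma_x\otimes\Sigma_y.
$$

So (4) follows from (2) and $\sigma\le1$.

Let $\rho(i,j)=|x_i||y_j|$ if this number is at most 1, and $\rho(i,j)=0$ otherwise. On $\mathbb H_1\oplus\mathbb H_2$ define

$$
A_i=\varepsilon_i\,\big[\rho\,(u_1u_2^*+u_2u_1^*)\big](i,\pi(i)).
$$

On the event $\{V\le1\}$ no term is truncated. On this event $\|\sum A_i^2\|=V$ and $\lambda_{\max}(\sum A_i)=\|Z\|$. By Lemma 2.1 and Markov's inequality, for $s\ge2$,

$$
\mathbb P(\|Z\|\ge2s,\ V\le1)\le2s^{-2\ell}\Big(\mathbb E\|B\|_{HS}^2+\mathbb E\sum_j\|B_j\|_{HS}^2\Big). \tag{9}
$$

The first expectation is the sum of $\mathbb E\operatorname{tr}A_{i_1}\cdots A_{i_{2\ell}}$ over sequences with $i_a\ne i_{a+1}$ for $a\notin\{\ell,2\ell\}$. The second is the same sum with the additional condition $i_\ell=i_{\ell+1}$. Group the sequences according to their partition into sets of equal indices. After averaging over the signs, only admissible partitions remain.

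Consider an admissible partition with $b\le n$ blocks, of sizes $m_\alpha$. Since $\mathbb H_1\perp\mathbb H_2$, the trace has two terms, one for each alternating colouring. Loops give the factor 1. The contribution of the partition is therefore

$$
\frac1{(n)_b}\sum_{(i_\alpha)\ \mathrm{distinct}}\ \sum_{(j_\alpha)\ \mathrm{distinct}}
\big(G'(z)+G''(z)\big)\prod_\alpha\rho(z_\alpha)^{m_\alpha},\qquad z_\alpha=(i_\alpha,j_\alpha). \tag{10}
$$

Here $G',G''$ are the functions of Lemma 2.2 for the two colourings, and $(n)_b=n(n-1)\cdots(n-b+1)\ge(n/e)^b$.

To remove the distinctness conditions, let $\zeta$ be a complex random variable of modulus 2 whose argument has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\zeta=1$, and $\mathbb E\zeta^m=0$ for every $m\ge2$. For independent copies $\zeta_i,\zeta_j'$, the expectation $\mathbb E\prod_\alpha\zeta_{i_\alpha}\zeta'_{j_\alpha}$ equals 1 if the $i_\alpha$ are distinct and the $j_\alpha$ are distinct. Otherwise it equals 0.

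Since $m_\alpha\ge2$ and $\rho\le1$, we can write

$$
\zeta_i\zeta_j'\,\rho(i,j)^{m_\alpha}=4n\,\nu(i,j)\,\omega_\alpha(i,j),\qquad|\omega_\alpha|\le1.
$$

Apply Lemma 2.2 for fixed values of the $\zeta_i,\zeta'_j$. It shows that (10) is at most $2(4e)^\ell r^{2-k/6}$ in absolute value. By Lemma 2.3, each expectation in (9) is then at most

$$
2(4e)^\ell r^2\sum_{k\ge1}e^{4k\ell}r^{-k/6}\le2(4e)^\ell r^2\sum_{k\ge1}e^{-k\ell}\le2(4e)^\ell r^2.
$$

Take $s^2=32e\cdot e^{45(2+\kappa/2)}$. Since $r\le e^{45\ell}$, the right side of (9) is at most $r^{-\kappa/2}=v^\kappa$. This proves (7).

Now apply (7) with $\kappa=q+1$. For $t\ge\sigma$,

$$
\mathbb P(\|Z\|>C_{q+1}t)\le\mathbb P(V^{1/2}>t)+(\sigma/t)^{q+1}.
$$

Integration gives $\mathbb E(\|Z\|/C_{q+1})^q\le(1+q)\sigma^q+\mathbb EV^{q/2}$. By (2), $\sigma^q\le\mathbb EV^{q/2}$, and the upper bound in (8) follows.

For the lower bound, Jensen's inequality gives

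$$
\mathbb E_\varepsilon\|Z\|^2\ge\max\{\|\mathbb E_\varepsilon ZZ^*\|,\|\mathbb E_\varepsilon Z^*Z\|\}=V.
$$

Hence $\mathbb E_\varepsilon\|Z\|^q\ge V^{q/2}$ for $q\ge2$. $\square$

For centred vectors the signs can be removed.

**Lemma 2.4.** *Let $n\ge2$, $\sum x_i=0$ and $\sum y_j=0$. For every nondecreasing convex function $\Phi$ and every $q\ge1$,*

$$
\mathbb E\Phi(\|S\|/4)\le\mathbb E\Phi(\|Z\|),\qquad\|Z\|_q\le20\|S\|_q.
$$

*Proof.* For a set $J$ of $m$ indices put

$$
S_J=\sum_{i\in J}x_iy_{\pi(i)}^*,\qquad T_J=\Big(\sum_{i\in J}x_i\Big)\Big(\sum_{i\in J}y_{\pi(i)}\Big)^*.
$$

The centring gives $T_{J^c}=T_J$. Hence, for fixed $J$,

$$
\mathbb E\big[S_{J^c}\,\big|\,\pi|_J\big]=\frac{T_J}{n-m},\qquad\mathbb E[S_J\mid\pi(J)]=\frac{T_J}m, \tag{11}
$$

where a quotient with zero denominator is read as 0.

First take $J=\{i:\varepsilon_i=1\}$. By (11),

$$
Z':=\mathbb E\big[Z\,\big|\,\varepsilon,\pi|_J\big]=S_J-\frac{T_J}{n-m}.
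$$

Given $\pi$ and $m$, the set $J$ is uniform among the sets of size $m$. The conditional means of $S_J$ and $T_J$ are $\frac mnS$ and $\frac{m(n-m)}{n(n-1)}S$. Averaging over $m$, we get $\mathbb E[Z'\mid\pi]=c_nS$, where

$$
c_n=\frac12-\frac1{2(n-1)}+\frac{2^{-n}}{n-1}\ge\frac14.
$$

Two applications of Jensen's inequality prove the first assertion.

Next let $J$ be fixed, with $m\le n/3$. By (11), $\mathbb E[S\mid\pi|_J]=S_J+T_J/(n-m)$ and $\|T_J\|_q\le m\|S_J\|_q$. Thus

$$
\|S_J\|_q\le\|S\|_q+\tfrac12\|S_J\|_q,
$$

and so $\|S_J\|_q\le2\|S\|_q$. For $n\ge3$, every set of indices is a disjoint union of at most five sets of size at most $n/3$. Given the signs, $Z$ has the form $S_J-S_{J^c}$, which proves the second assertion. For $n=2$ we have $\|Z\|\le2|x_1||y_1|=\|S\|$. $\square$

The next theorem describes the permutation distribution. It applies to $n\Lambda_n$ with $x_i=\varphi(X_i)-\bar\varphi$ and $y_j=\psi(Y_j)-\bar\psi$, whether or not $\mathcal H$ holds.

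**Theorem 2.2.** *Let $n\ge2$, $\sum x_i=0$ and $\sum y_j=0$. For every $q\ge2$,*

$$
\tfrac1{20}\|V^{1/2}\|_q\le\|S\|_q\le C_q\|V^{1/2}\|_q. \tag{12}
$$

*If $V\le K^2$ for every permutation, then for every $\kappa\ge1$,*

$$
\mathbb P(\|S\|>C_\kappa K)\le(v/K)^\kappa. \tag{13}
$$

*One may always take $K^2=n\max\{\|\Sigma_x\|\max_j|y_j|^2,\ \|\Sigma_y\|\max_i|x_i|^2\}$.*

*Proof.* Inequality (12) follows from (8) and Lemma 2.4. For (13), note that $v\le\sigma\le K$ by (2). Let $C'$ be the constant in (7) for the exponent $\kappa+1$. Then

$$
\mathbb E(\|Z\|-C'K)_+\le C'\int_K^\infty(v/t)^{\kappa+1}dt\le C'K(v/K)^\kappa.
$$

By Lemma 2.4 the same bound holds with $\|S\|/4$ in place of $\|Z\|$. Markov's inequality gives (13) with $C_\kappa=8C'$. The last assertion follows from the definition of $V$. $\square$

We return to the unconditional process, and put

$$
W_n=\max\Big\{\Big\|\sum_i|\eta_i|^2\xi_i\xi_i^*\Big\|,\ \Big\|\sum_i|\xi_i|^2\eta_i\eta_i^*\Big\|\Big\}.
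$$

**Theorem 2.3.** *Suppose that $\mathcal H$ holds, that $n\ge2$ and $q\ge2$, and that $\varphi(X),\psi(Y)$ have finite $q$-th moments. Then*

$$
c_q\|W_n^{1/2}\|_q\le\|n\Lambda_n\|_q\le C_q\|W_n^{1/2}\|_q, \tag{14}
$$

*where $c_q,C_q>0$ depend only on $q$. In particular, (1) holds.*

*Proof.* Put $T=\sum\xi_i\eta_i^*$ and $T^\varepsilon=\sum\varepsilon_i\xi_i\eta_i^*$. Under $\mathcal H$, permuting the $\eta_i$ does not change the law of the sample. Apply (8) conditionally, with $x_i=\xi_i$ and $y_j=\eta_j$, and integrate. This gives

$$
\|W_n^{1/2}\|_q\le\|T^\varepsilon\|_q\le C_q\|W_n^{1/2}\|_q.
$$

The summands of $T$ are independent and centred. By symmetrization, $\frac12\|T^\varepsilon\|_q\le\|T\|_q\le2\|T^\varepsilon\|_q$ [18, Lemma 6.3].

It remains to compare $T$ with $n\Lambda_n=T-R$, where $R=n\bar\xi\bar\eta^*$. The operator $R$ is the average of $\sum_i\xi_i\eta_{\pi(i)}^*$ over all permutations. Hence $\|R\|_q\le\|T\|_q$, and $\|n\Lambda_n\|_q\le2\|T\|_q$.

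Conversely, the Marcinkiewicz–Zygmund inequality in Hilbert space gives $\|\bar\xi\|_q\le C_qn^{-1/2}\|\xi_1\|_q$, and likewise for $\bar\eta$. By independence, $\|R\|_q\le C_q\|\xi_1\eta_1^*\|_q$. Moreover,

$$
\mathbb E[n\Lambda_n\mid\xi_1,\eta_1]=(1-1/n)\,\xi_1\eta_1^*,
$$

so $\|\xi_1\eta_1^*\|_q\le2\|n\Lambda_n\|_q$. Therefore $\|T\|_q\le\|n\Lambda_n\|_q+\|R\|_q\le C_q\|n\Lambda_n\|_q$. $\square$

**Remark.** Independence cannot be weakened to zero correlation. Let $\xi$ be uniform on the vectors $\pm e_1,\dots,\pm e_d$, and let $\eta=\varepsilon\xi$ with an independent sign $\varepsilon$. For fixed $d$ and $n\to\infty$, we have $\mathbb EW_n/n\to1/d$. On the other hand, $\sqrt n\Lambda_n$ converges in law to a diagonal matrix with independent $N(0,1/d)$ entries. So the upper bound in (1) fails by a factor of order $\log d$.

The quantity $W_n$ involves only sums of positive operators, and known estimates for such sums make (14) explicit. Let $\Sigma,\Sigma'$ be the covariance operators of $\xi_1,\eta_1$, and put

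$$
s_n^2=n(\|\Sigma\|\operatorname{tr}\Sigma'+\operatorname{tr}\Sigma\,\|\Sigma'\|),\qquad L_n^2=\mathbb E\max_{i\le n}|\xi_i|^2|\eta_i|^2.
$$

**Corollary 2.1.** *Suppose that $\mathcal H$ holds, that $n\ge2$, and that $\xi_1,\eta_1$ are square integrable vectors in $\mathbb R^d$. Then*

$$
c(s_n^2+L_n^2)\le\mathbb E\|n\Lambda_n\|^2\le C\big(s_n^2+L_n^2\log(2d)\big). \tag{15}
$$

*Suppose in addition that $n\ge2d$ and that $\Sigma=\Sigma'$ is the identity. Suppose also that, for some $\beta>2$ and $M<\infty$, we have $\mathbb E|\langle a,\xi_1\rangle|^\beta\le M$ and $\mathbb E|\langle a,\eta_1\rangle|^\beta\le M$ for all unit vectors $a$. Then*

$$
c(nd+L_n^2)\le\mathbb E\|n\Lambda_n\|^2\le C_{\beta,M}(nd+L_n^2). \tag{16}
$$

*Proof.* By Theorem 2.3 it suffices to estimate $\mathbb EW_n$. The lower bounds follow from $\mathbb EW_n\ge\max(s_n^2/2,L_n^2)$.

For independent positive semidefinite $d\times d$ matrices $R_i$, one has [5]

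$$
\mathbb E\Big\|\sum R_i\Big\|\le C\Big(\Big\|\sum\mathbb ER_i\Big\|+\log(2d)\,\mathbb E\max\|R_i\|\Big).
$$

Applied to the two sums in $W_n$, this gives (15).

For (16), we may assume $d\ge16$, since $\mathbb EW_n\le nd^2$. The vectors $\chi_i=|\eta_i|\xi_i/\sqrt d$ are i.i.d., centred and isotropic. Their one-dimensional marginals have $\beta$-th absolute moments at most $M^2$. For such vectors and $n\ge2d$, Tikhomirov's theorem [11] gives

$$
\Big\|\sum\chi_i\chi_i^*\Big\|\le C_{\beta,M}\big(n+\max_i|\chi_i|^2\big)
$$

with probability at least $1-1/d$. By Markov's inequality for the maximum, the left side is at most $t_0=C_{\beta,M}(n+16L_n^2/d)$ with probability at least $7/8$.

For independent positive semidefinite summands with $\mathbb P(\|\sum R_i\|>t_0)\le1/8$, the Hoffmann-Jørgensen inequality [18, Proposition 6.8] gives $\mathbb E\|\sum R_i\|\le C(t_0+\mathbb E\max\|R_i\|)$. Take $R_i=\chi_i\chi_i^*$ and multiply by $d$. This bounds the first sum in $W_n$, and the second is treated in the same way. $\square$

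For sample covariance matrices, the rate $\sqrt{d/n}$ in [11] requires $\beta>4$. By (16), any $\beta>2$ suffices for the process of independence, provided that $L_n^2\lesssim nd$.

For the normalized process no moment assumption is needed. Let $P,P'$ be the orthogonal projections of $\mathbb R^n$ onto the column spaces of two centred data matrices. Their diagonal entries are the leverages, and $\|PP'\|$ is the largest sample canonical correlation. Its permutation distribution is the law of $\|P\Pi P'\|$, where $\Pi$ is a uniform permutation matrix.

**Corollary 2.2.** *Let $P,P'$ be nonzero orthogonal projections of $\mathbb R^n$ that annihilate the constant vectors. Let $d$ be the larger of their ranks, and suppose that all their diagonal entries are at most $h$. Then, for every $\kappa\ge1$,*

$$
\frac d{400n}\le\mathbb E\|P\Pi P'\|^2\le Ch,\qquad
\mathbb P\big(\|P\Pi P'\|>C_\kappa\sqrt h\big)\le(nh)^{-\kappa}\le d^{-\kappa}. \tag{17}
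$$

*Proof.* Take $x_i=Pe_i$ and $y_j=P'e_j$ in Theorem 2.2. Then $S=P\Pi P'$, $\Sigma_x=P/n$ and $\Sigma_y=P'/n$. Hence $\sigma^2=d/n$, $v^2=1/n$ and $V\le h$. Apply (2), (12), and (13) with exponent $2\kappa$. Finally, $nh\ge d$ by taking traces. $\square$

If the leverages are $O(d/n)$, the permuted statistic thus has the order $\sqrt{d/n}$ of the Gaussian case. This holds for all $d<n$ and for any shape of the two samples.

## 3. Application to random censoring

Let $X_i$ be the time at which the observation of the $i$-th item ends. Let $\delta_i$ record which of finitely many causes of failure or censoring ended it. Suppose that the cause-specific hazard rates $\lambda_c$ exist. Then

$$
\mathbb P(\delta_i=c\mid X_i=t)=\frac{\lambda_c(t)}{\sum_{c'}\lambda_{c'}(t)}.
$$

So the hazards are proportional exactly when $X_i$ and $\delta_i$ are independent. With two causes this is the Koziol–Green model [19] considered in [1].

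Divide the time axis into intervals, which may depend on the observed times. Let $N_{ac}$ count the observations with time in interval $a$ and cause $c$. Discard empty rows and columns, and denote the marginal totals by $N_{a\cdot}$ and $N_{\cdot c}$. Define

$$
\mathcal K_n=\sqrt n\,\left\|\left(\frac{N_{ac}-N_{a\cdot}N_{\cdot c}/n}{\sqrt{N_{a\cdot}N_{\cdot c}}}\right)_{a,c}\right\|.
$$

With two causes, $\mathcal K_n$ is the statistic $\sup_f|\Delta_nf|$ of [1], taken over the step functions on these intervals with sample variance at most one.

**Theorem 3.1.** *Suppose that the hazards are proportional. Condition on the observed times and on the totals $N_{\cdot c}$. Suppose that the table has $m_1\ge2$ rows and $m_2\ge2$ columns, and let $n_*$ be its smallest marginal total. Then, conditionally, for every $\kappa\ge1$,*

$$
\frac{\max(m_1,m_2)-1}{400}\le\mathbb E\mathcal K_n^2\le\frac{Cn}{n_*},\qquad
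\mathbb P\big(\mathcal K_n>C_\kappa\sqrt{n/n_*}\big)\le(n_*/n)^\kappa .
$$

*Proof.* Let the columns of $U$ be the indicator vectors of the time groups, normalized to length one. Define $U'$ in the same way for the causes. Let $P_0$ be the projection onto the constants, and put

$$
P=UU^*-P_0,\qquad P'=U'U'^*-P_0.
$$

These are projections of ranks $m_1-1$ and $m_2-1$ that annihilate the constants. Their diagonal entries are at most $1/n_*$.

The matrix defining $\mathcal K_n$ is $U^*(\mathrm{Id}-P_0)U'$, and its norm is $\|PP'\|$. Under the hypothesis and the conditioning, the causes are assigned to the items by a uniform permutation. Corollary 2.2 with $h=1/n_*$ completes the proof. $\square$

If the row totals are comparable with each other, and so are the column totals, then $\mathcal K_n$ has exact order $\sqrt{m_1+m_2}$ in mean square. No condition on the expected cell counts is required. The marginal totals may even stay bounded while the numbers of intervals and causes grow in proportion to $n$.
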